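# Graphical bounds on the efficiency loss of conditional instrumental sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far two-stage least squares with a conditional instrumental set can be from the Gaussian Cramér–Rao bound in a linear structural equation model with a known acyclic directed mixed graph. We assume that treatment and outcome are joined by a bidirected edge, that the outcome is the only proper descendant of the treatment, and that the graph is ancestral once the directed edge between them is deleted. First, we show that the set proposed by Henckel, Buttenschön and Maathuis either attains the bound in every Gaussian model or misses it by an unbounded factor, and we give a graphical criterion that separates the two cases. Second, we assume in addition that no covariate confounded with the treatment or the outcome is confounded with another covariate. We then determine the worst-case loss of the best conditional instrumental set, chosen with knowledge of the true model. This loss is either infinite or an integer, and it can be read off the graph. With $p$ covariates its possible finite values are $1,\dots,\lfloor (p+1)/2\rfloor$. Whether it is one or infinite can be decided in polynomial time, but computing it is NP-hard.

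## 1 Introduction

When a treatment $X$ and an outcome $Y$ share a latent cause, the effect of $X$ on $Y$ is commonly estimated by two-stage least squares with instruments $Z$ and conditioning variables $W$. A causal graph usually admits many valid tuples $(Z,W)$, and their asymptotic variances differ.

Henckel et al. (2024) developed graphical tools for this choice. They characterized the valid tuples, gave a criterion for comparing two of them, and constructed a tuple $(Z^o,W^o)$ that, under mild conditions, no other tuple dominates. Wienöbst et al. (2025) give fast algorithms for conditional instrumental sets. These results compare tuples only with one another, although the graph also restricts the distribution in ways that a single tuple does not use. We ask how much precision is still available after the best tuple has been selected.

That some precision can remain is classical. Three-stage least squares improves on two-stage least squares by using restrictions on other equations (Zellner and Theil, 1962), and Kapteyn and Fiebig (1981) give algebraic conditions under which the two coincide. Hausman et al. (1987) show that covariance restrictions allow residuals to serve as further instruments. This literature compares estimators for given data or parameter values. It does not determine the worst case over the models of a graph, and it does not optimize over conditioning sets.

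In the graphical literature, Rotnitzky and Smucler (2020) decide when optimal covariate adjustment is non-parametrically efficient, and Guo and Perković (2022) construct an efficient estimator for linear models. Both assume that there is no latent confounding. Mareis et al. (2026) derive the asymptotic variance of half-trek estimators under confounding and ask for which graphs these are efficient. We consider that question, and its quantitative version, for conditional instrumental sets.

We obtain two main results. Both concern graphs in which $X$ and $Y$ are confounded, $Y$ is the only proper descendant of $X$, and deleting $X\to Y$ leaves an ancestral graph. The benchmark is the Gaussian Cramér–Rao bound.

The first result is a necessary and sufficient graphical criterion for $(Z^o,W^o)$ to attain the bound in every model. If the criterion fails, the variance ratio is unbounded. This happens in the running example of Henckel et al. (2024), although there $(Z^o,W^o)$ is the best tuple in every model.

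The second result lets an oracle choose the tuple separately for each model. It assumes in addition that covariates confounded with $X$ or $Y$ are not confounded with other covariates. The worst-case variance ratio is infinite if the graph contains one of two explicit obstructions. Otherwise it equals the length of a longest sequence of instruments in which each one after the first points to a new covariate confounded with $Y$. In particular, the ratio is never strictly between one and two. Proofs are collected in the Appendix.

## 2 Preliminaries

*Graphs:* Let $\mathcal G$ be an acyclic directed mixed graph whose nodes are $X$, $Y$ and a set $V$ of $p$ covariates. We write $\tilde{\mathcal G}$ for $\mathcal G$ without the edge $X\to Y$, and $\mathcal G_V$ for the subgraph induced by $V$. Nodes joined by $\leftrightarrow$ are siblings. A graph is ancestral if no node is a sibling of one of its proper ancestors.

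For covariates, $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{de}$ denote parents, children and descendants in $\mathcal G_V$, and each node is its own descendant. Let $P_x$ and $S_x$ be the covariates that are parents and siblings of $X$, and let $N_x=P_x\cup S_x$. Define $P_y,S_y,N_y$ likewise. We call $I=N_x\setminus N_y$ the set of direct instruments.

*Linear structural equation models:* Each variable is a linear function of its parents plus an error $\epsilon_v$ with mean zero. The coefficient of $k\to v$ is $\alpha_{vk}$. The error covariance matrix $(\omega_{uv})$ is positive definite, and two disjoint sets of errors are independent if no bidirected edge joins them. We write $V_v$ for the variable at covariate $v$ and $\tau$ for the coefficient of $X\to Y$.

*m-separation:* A walk is open given $W$ if all its colliders and none of its inner non-colliders are in $W$. We write $A\perp_{\mathcal G}B\mid W$ if no walk between $A$ and $B$ is open given $W$.

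*Conditional instrumental sets:* We use the following results of Henckel et al. (2024), for graphs in which $Y$ is the only proper descendant of $X$. A tuple $(Z,W)$ of disjoint sets of covariates is linearly valid, or simply valid, if and only if $Z\not\perp_{\mathcal G}X\mid W$ and $Z\perp_{\tilde{\mathcal G}}Y\mid W$. The reciprocal of its asymptotic variance is
$$
\mathrm{prec}(Z,W)=\frac{\sigma_{xx.w}-\sigma_{xx.zw}}{\sigma_{\tilde y\tilde y.w}},\tag{1}
$$
where $\tilde Y=Y-\tau X$ and $\sigma_{aa.b}$ is the residual variance in the linear regression of $A$ on $B$. We call (1) the precision of the tuple, also when it is zero.

*The tuple $(Z^o,W^o)$:* Take $Y$ and all covariates joined to it by a bidirected path that avoids $X$, and add the parents of these nodes. The covariates obtained form $W^o$. The same construction with $X$ and $Y$ exchanged gives $Z^o$, after the members of $W^o$ are removed. The tuple is valid if $Z^o\ne\emptyset$ (Henckel et al., 2024).

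*Geometry:* For $B\subseteq V$, let $L(B)$ be the span of $\{V_v:v\in B\}$, with covariance as inner product. We write $\Pi_{\mathcal U}$ for the orthogonal projection on a subspace $\mathcal U$, $d(z,\mathcal U)$ for the distance to it, and $\ominus$ for a relative orthogonal complement. Two subspaces *commute* if their projections do. Equivalently, $\mathcal U=(\mathcal U\cap\mathcal V)\oplus(\mathcal U\cap\mathcal V^\perp)$.

**Assumption 1.** The only proper descendant of $X$ is $Y$, the edge $X\leftrightarrow Y$ is present, $\tilde{\mathcal G}$ is ancestral, and a valid tuple exists.

**Assumption 2.** No node of $S_x\cup S_y$ has a sibling in $\mathcal G_V$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated, and it allows bidirected edges among the remaining covariates. Every graph drawn by Henckel et al. (2024) satisfies both once the other descendants of $X$ are projected out.

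**Remark 2.1.** If $\tilde{\mathcal G}$ is not ancestral, it can be replaced by a maximal ancestral graph with the same m-separations. The Gaussian model of that graph consists of all non-singular Gaussian distributions obeying these m-separations (Richardson and Spirtes, 2002), and the valid tuples do not change. Applied to the new graph, our results describe what can be gained by estimators that rely only on the m-separations in $\tilde{\mathcal G}$.

## 3 The information bound

Let $\mathrm{prec}^*$ be the efficient Fisher information for $\tau$ in the Gaussian model of $\mathcal G$. It is the squared distance of the score for $\tau$ from the span of the other scores. No regular estimator has asymptotic variance below $1/\mathrm{prec}^*$, and maximum likelihood attains this value when it is finite (van der Vaart, 1998, Chapter 8). In particular, $\mathrm{prec}(Z,W)\le\mathrm{prec}^*$ for every valid tuple.

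To compute the bound, let $\theta=(\mathcal A,\Omega)$ collect the edge coefficients and error covariances of $\mathcal G_V$. Put $\eta=\Omega^{-1}(\epsilon_v)_{v\in V}$, so that $\langle\eta_u,\epsilon_v\rangle$ is one if $u=v$ and zero otherwise. Define
$$
F=L(P_x)+\mathrm{span}\{\eta_s:s\in S_x\},\qquad H=L(P_y)+\mathrm{span}\{\eta_s:s\in S_y\}.
$$
Both sums are orthogonal because $\tilde{\mathcal G}$ is ancestral. Hence the displayed generators are bases, indexed by $N_x$ and $N_y$. The Gaussian models of $\mathcal G$ are exactly those with
$$
X=f+u,\qquad Y=\tau X+g+e,\qquad f\in F,\quad g\in H,
$$
where $(u,e)$ is Gaussian and independent of the covariates. Since $X\leftrightarrow Y$, the covariance matrix of $(u,e)$ is unrestricted. We parametrize it by
$$
\sigma^2=\mathrm{var}(e),\qquad \kappa=\mathrm{cov}(u,e)/\sigma^2,\qquad \nu^2=\mathrm{var}(u-\kappa e).
$$
Equation (1) becomes
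$$
\mathrm{prec}(Z,W)=\frac{\|\Pi_{L(Z\cup W)\ominus L(W)}f\|^2}{\sigma^2+d\{g,L(W)\}^2},\tag{2}
$$
which involves neither $\kappa$ nor $\nu$.

For a direction $\dot\theta$, let $Q(\dot\theta)$ be the Fisher information of the covariates in that direction. Let $\dot f$ and $\dot g$ be the derivatives of $f$ and $g$ as linear functions of the covariates, with their coordinates in the above bases held fixed.

**Proposition 3.1.** *Under Assumption 1,*
$$
\mathrm{prec}^*=\min\left\{Q(\dot\theta)+\frac{\|\delta\|^2}{\sigma^2}+\frac{d(\kappa\delta+\dot f,F)^2}{\nu^2}\;:\;\dot\theta,\ \delta\in f-\dot g+H\right\}.\tag{3}
$$
*This quantity is continuous in the parameters. With all parameters other than $\kappa$ fixed,*
$$
\liminf_{\kappa\to\infty}\mathrm{prec}^*\ge\mathrm{prec}^\infty:=\min\left\{Q(\dot\theta)+\frac{\|\delta\|^2}{\sigma^2}\;:\;\dot\theta,\ \delta\in F\cap(f-\dot g+H)\right\}.\tag{4}
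$$

**Definition 3.2.** The loss $\rho(Z,W)$ of a valid tuple is the smallest constant $C$ such that $\mathrm{prec}^*\le C\,\mathrm{prec}(Z,W)$ in all Gaussian models of $\mathcal G$. The oracle loss $\rho(\mathcal G)$ is the smallest $C$ such that, in all these models,
$$
\mathrm{prec}^*\le C\max_{(Z,W)\text{ valid}}\mathrm{prec}(Z,W).
$$
A loss is infinite if no such constant exists.

By continuity, neither loss changes if we consider only a dense set of models. The lower bounds below therefore also hold for faithful models.

## 4 The efficiency loss of conditional instrumental sets

### 4.1 The loss of $(Z^o,W^o)$

The following obstruction appears in both main results.

**Definition 4.1.** A covariate is *mixed* if it is a parent of one of $X,Y$ and a sibling of the other. A *mismatch path* is a path in $\mathcal G_V$ from a node outside $N_x\cup N_y$ to a mixed node, such that every edge has an arrowhead at its later endpoint, every collider is in $P_x\cup P_y$, and every inner non-collider is in $S_x\cup S_y$.

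Let $\mathcal G^\circ$ be $\mathcal G_V$ without the edges that have an arrowhead at a node of $S_x$.

**Theorem 4.2.** *Let $\mathcal G$ satisfy Assumption 1 and let $Z^o\neq\emptyset$. Suppose that*

*(a) $I\cap W^o=\emptyset$,*

*(b) there is no mismatch path, and*

*(c) $I\perp_{\mathcal G^\circ}W^o\setminus N_x\mid W^o\cap N_x$.*

*Then $\rho(Z^o,W^o)=1$. If any of the three conditions fails, then $\rho(Z^o,W^o)=\infty$.*

Thus either no regular estimator improves on $(Z^o,W^o)$ in any Gaussian model, or maximum likelihood improves on it by an arbitrarily large factor. All graphs in our examples contain $X\to Y$ and $X\leftrightarrow Y$, and we list only the other edges.

**Example 4.3 (An efficient tuple).** Take $A\to D\to X$, $B\to X$ and $C\to Y$, which is Figure 2(a) of Henckel et al. (2024). Here $I=Z^o=\{B,D\}$ and $W^o=\{C\}$. All three conditions hold, so this tuple attains the bound.

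**Example 4.4 (The best tuple can have infinite loss).** Take $A\to D\leftrightarrow X$, $D\leftarrow B\to X$ and $B\leftarrow C\to Y$, which is their Figure 1(b). They show that $(Z^o,W^o)=(\{A,B,D\},\{C\})$ is the best tuple in every model. The edge $C\to B$ violates (c), so its loss is infinite.

To see this directly, set the parameters of the edges at $D$ to zero. Let $B$ and $C$ have unit variance and correlation $r$, let $f=B$ and $\sigma=1$, and let $q$ be the correlation of $u$ and $e$. The tuple has precision $1-r^2$, whereas (3) gives
$$
\mathrm{prec}^*=\min_a\left\{1-2ar+a^2+\frac{q^2}{1-q^2}\,a^2(1-r^2)\right\}=\frac{1-r^2}{1-r^2q^2}.
$$
The ratio is about $2.9$ at $r=q=0.9$ and diverges as $r,q\to1$. This is the gain of three-stage least squares, which uses the absence of $C$ from the equation for $X$.

### 4.2 The loss of the best tuple

When $(Z^o,W^o)$ is poor in some model, another tuple may be good in that model. We now determine how much an oracle can recover. For a direct instrument $i\in I$, let
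$$
J_i=\mathrm{ch}(i)\cap S_y .
$$
These are the siblings of $Y$ that open a collider path $i\to j\leftrightarrow Y$ when conditioned on. For $J\subseteq S_y$, let
$$
W_J=P_y\cup(S_y\setminus J)\cup\mathrm{pa}(S_y\setminus J),\qquad Z_J=V\setminus\{W_J\cup\mathrm{de}(J)\},\qquad B_J=\bigcap_{j\in J}\mathrm{pa}(j),
$$
with $B_\emptyset=V$.

**Definition 4.5.** Let $i\in I$ and $J=J_i$. A walk in $\mathcal G_V$ starting at $i$ is *admissible* if it is open given $W_J$ and never steps from a node of $S_x$ to one of its parents in $B_J$. An admissible walk is a *leak* if it ends in $W_J\setminus(N_x\cap B_J)$, or if its last step leads from a node of $S_x$ to a parent outside $N_x$.

If $S_x=\emptyset$, the absence of leaks from $i$ is the single m-separation
$$
i\perp_{\mathcal G_V}W_J\setminus(P_x\cap B_J)\mid W_J\cap P_x\cap B_J .
$$

**Definition 4.6.** Let $\ell(\mathcal G)$ be the largest $m$ for which there are $i_1,\dots,i_m\in I$ with
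$$
J_{i_s}\not\subseteq J_{i_1}\cup\dots\cup J_{i_{s-1}}\qquad(s=2,\dots,m).
$$

Apart from the treatment of the first set, this is the Grundy covering number of the hypergraph $\{J_i\}$ (Brešar et al., 2014).

**Theorem 4.7.** *Let $\mathcal G$ satisfy Assumptions 1 and 2. If $\mathcal G$ has a mismatch path or a leak, then $\rho(\mathcal G)=\infty$. Otherwise $\rho(\mathcal G)=\ell(\mathcal G)$.*

The proof shows that a finite loss forces the first stage to split into orthogonal components $f_J$, one for each distinct set $J$ among the $J_i$, and a remainder that carries no information. The component $f_J$ is best used with the conditioning set $W_J$. The information bound adds up the contributions of all components, whereas a tuple has to use one conditioning set for all of them. The number $\ell(\mathcal G)$ is the exact worst-case cost of this restriction.

**Example 4.8 (Three regimes).** Take $A\to X$ and $A\to B\to C\leftrightarrow Y$, which is Figure 2(b) of Henckel et al. (2024). Then $I=\{A\}$, $J_A=\emptyset$ and $W_\emptyset=\{B,C\}$. The walk $A\to B$ is a leak, so $\rho(\mathcal G)=\infty$.

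Now add $B\to X$. The leak disappears, and $B$ becomes a direct instrument with $J_B=\{C\}$. Hence $\rho(\mathcal G)=2$.

Finally, add $A\to C$ as well. Then $J_A=J_B=\{C\}$ and $\rho(\mathcal G)=1$. The tuple $(\{A,B\},\emptyset)$ attains the bound, although $Z^o=\emptyset$.

**Corollary 4.9.** *Among graphs satisfying Assumptions 1 and 2, the following hold.*

*(i) If there is no mismatch path and no leak, and all $J_i$ equal one set $J$, then $(Z_J,W_J)$ attains the bound in every Gaussian model. In every other graph $\rho(\mathcal G)\ge2$.*

*(ii) With $p$ covariates, the finite values taken by $\rho(\mathcal G)$ are exactly $1,\dots,\lfloor(p+1)/2\rfloor$.*

*(iii) Whether $\rho(\mathcal G)=1$ and whether $\rho(\mathcal G)=\infty$ can be decided in polynomial time. Computing $\rho(\mathcal G)$ is NP-hard.*

Theorem 4.7 also gives lower bounds for graphs that violate Assumption 2, through their induced subgraphs.

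**Proposition 4.10.** *Let $\mathcal G'$ be the subgraph of $\mathcal G$ induced by $X$, $Y$ and a subset of the covariates. If both graphs satisfy Assumption 1, then $\rho(\mathcal G)\ge\rho(\mathcal G')$.*

## 5 Discussion

Under Assumptions 1 and 2, Theorem 4.7 determines the best worst-case guarantee that a rule for selecting a tuple can have, even if the rule knows the true model. When the criterion of Corollary 4.9(i) holds, a tuple chosen from the graph alone is fully efficient. Otherwise there are models in which maximum likelihood needs about half as many observations as the best tuple, or fewer.

The losses are worst cases, and they may be approached only at extreme parameter values. Equation (3) gives the bound in any particular model. Our benchmark is also Gaussian. With other error distributions the precision of a tuple is unchanged, but the Gaussian likelihood estimator can lose its advantage (Arellano, 1989), and estimators that use higher moments can do better.

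We have not determined $\rho(\mathcal G)$ without Assumption 2. In that case the subspaces $F$ and $H$ vary with the error covariances, and Lemma A.1 no longer applies to them directly. We do not know whether the oracle loss can then take a finite non-integer value.

# Appendix

## A Known and preparatory results

We use two standard facts about acyclic directed mixed graphs.

*Soundness and completeness* (Spirtes et al., 1998): $A\perp B\mid W$ holds if and only if the partial covariance of $A$ and $B$ given $W$ vanishes in every Gaussian model of the graph.

*Augmentation* (Richardson, 2003): $A\perp B\mid W$ holds if and only if $W$ separates $A$ from $B$ in the augmented graph on the ancestors of $A\cup B\cup W$. In this undirected graph two nodes are adjacent if they are joined, within these ancestors, by a path whose inner nodes are all colliders.

Let $\theta_0$ be the parameter with $\mathcal A=0$ and $\Omega$ the identity. At $\theta_0$ the variables $V_v=\epsilon_v=\eta_v$ are orthonormal.

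The first lemma says that a non-zero partial correlation can be made nearly perfect by changing only error covariances. Its use of the Cauchy–Binet formula follows Sullivant et al. (2010).

**Lemma A.1.** *Fix an acyclic directed mixed graph on $V$ and its edge coefficients. Let $\mathcal U$ and $\mathcal V$ be spanned by linear combinations of the errors whose coefficients do not depend on $\Omega$. Suppose that for some finite $C$,*
$$
d(z,\mathcal U\cap\mathcal V)^2\le C\,d(z,\mathcal V)^2
$$
*for all $z\in\mathcal U$ and all $\Omega$ compatible with the graph. Then $\mathcal U$ and $\mathcal V$ commute for all such $\Omega$.*

*Proof.* Let $k_1,\dots,k_m$ be a basis of $\mathcal U\cap\mathcal V$. If the claim fails, some $z\in\mathcal U$ and $z'\in\mathcal V$ have non-zero partial covariance given this basis for some $\Omega$. Let the rows of $M$ and $M'$ be the error coefficients of $(k_1,\dots,k_m,z)$ and $(k_1,\dots,k_m,z')$. Then $\det(M\Omega M'^\top)$ is a non-zero polynomial in the free entries of $\Omega$. It is therefore non-zero at some strictly diagonally dominant $\Omega$.

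Such a matrix can be written as $\Gamma\Gamma^\top$, where each column of $\Gamma$ is supported on one node or one bidirected edge, and each node has a non-zero column of its own. Hence $\Gamma D\Gamma^\top$ is positive definite and compatible with the graph for every positive diagonal $D$.

By Cauchy–Binet, there are $m+1$ columns on which both $M\Gamma$ and $M'\Gamma$ are non-singular. Let $D$ equal one on these columns and tend to zero elsewhere. The rows of $M\Gamma D^{1/2}$ and of $M'\Gamma D^{1/2}$ converge to two bases of the same space. Thus $d(z,\mathcal U\cap\mathcal V)$ has a positive limit while $d(z,\mathcal V)\to0$, a contradiction. ∎

**Lemma A.2.** *If there is no mismatch path, then $\dim(F\cap H)\ge|N_x\cap N_y|$ for every $\theta$. Otherwise $\dim(F\cap H)<|N_x\cap N_y|$ for almost every $\theta$.*

*Proof.* Put $P=P_x\cup P_y$ and $S=S_x\cup S_y$, so that $P\cap S$ is the set of mixed nodes. The space $F+H$ is spanned by $V_v$ for $v\in P$ and $\eta_v$ for $v\in S$. The first inequality of the lemma is equivalent to $\dim(F+H)\le|P\cup S|$. We use the relations
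$$
V_v-\sum_k\alpha_{vk}V_k=\sum_k\omega_{vk}\eta_k\qquad(v\in V).\tag{5}
$$

Suppose there is no mismatch path. Let $U$ be the smallest set that contains $P\cap S$ and is closed under adding parents in $S$ and siblings in $P$. A parent or sibling of a node of $U$ that lay outside $P\cup S$ would start a mismatch path. So all parents of $U$ are in $P\cup U$ and all siblings are in $S\cup U$. The equations (5) for $v\in U$ are then $|U|$ independent relations among the vectors $V_k$, $k\in P\cup U$, and $\eta_k$, $k\in S\cup U$. Hence
$$
\dim(F+H)\le|P\cup U|+|S\cup U|-|U|=|P\cup S|.
$$

Now let $v_0,\dots,v_m$ be a mismatch path, and give non-zero parameters only to its edges. Let $z\in L(\{v_0,\dots,v_m\})$ be orthogonal to $F+H$. Put $b_l=\langle z,\eta_{v_l}\rangle$ and $c_l=\langle z,V_{v_l}\rangle$. Then $b_m=c_m=0$, since $v_m$ is mixed.

Suppose both sequences vanish from index $l\ge1$ on. Relation (5) at $v_l$ gives $c_{l-1}=0$ if $v_{l-1}\to v_l$, and $b_{l-1}=0$ if $v_{l-1}\leftrightarrow v_l$. For $l\geq 2$ the other of the two numbers vanishes as well, because $v_{l-1}\in S$ in the first case and $v_{l-1}\in P$ in the second. For $l=1$ it vanishes by (5) at $v_0$. Thus $z=0$, and $\dim(F+H)=|P\cup S|+1$ at this parameter. The generators are rational in $\theta$, so the dimension is at least this large almost everywhere. ∎

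## B Proofs for Section 3

*Proof of Proposition 3.1.* The likelihood is the density of the covariates multiplied by the density of $(u,e)=(X-f,\,Y-\tau X-g)$. Put
$$
u^*=(u-\kappa e)/\nu^2,\qquad e^*=e/\sigma^2-\kappa u^*.
$$
The score for $\tau$ is $e^*f+e^*u$. The scores for the coordinates of $f$ and $g$ span $u^*F$ and $e^*H$. The score in direction $\dot\theta$ is $s_{\dot\theta}+u^*\dot f+e^*\dot g$, where $s_{\dot\theta}$ is the score of the covariates and has variance $Q(\dot\theta)$.

The scores for $(\sigma,\kappa,\nu)$ span the centred quadratic forms in $(u,e)$. These include $e^*u$ and are orthogonal to all the other terms listed. Hence $\mathrm{prec}^*$ is the minimum, over $\dot\theta$, $\phi\in F$ and $\delta\in f-\dot g+H$, of the variance of
$$
e^*\delta-u^*(\dot f+\phi)-s_{\dot\theta}=\frac{e\delta}{\sigma^2}-u^*(\kappa\delta+\dot f+\phi)-s_{\dot\theta}.
$$
The three terms on the right are uncorrelated, which gives (3).

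In an ancestral graph, the coefficients into a node are its regression coefficients on its parents. For fixed $\tau$, the remaining parameters are therefore smooth functions of the covariance matrix, and their scores are linearly independent everywhere. It follows that $\mathrm{prec}^*$ is continuous. The same argument for $\mathcal G_V$ shows that $Q$ is positive definite.

The choice $\dot\theta=0$, $\delta=f$ shows that $\mathrm{prec}^*\le\|f\|^2/\sigma^2$. So the minimizers in (3) stay bounded as $\kappa\to\infty$, and they satisfy $d(\delta,F)=O(1/\kappa)$. Every limit point is feasible in (4), which proves (4). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.2

Write $W=W^o$. Each $\eta_s$ is a combination of the errors in the bidirected component of $s$ in $\mathcal G_V$. Hence $H\subseteq L(W)$ and $F\subseteq L(Z^o\cup W)$. By (2),
$$
\mathrm{prec}(Z^o,W)=d\{f,L(W)\}^2/\sigma^2 .
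$$

*A finite loss implies (a)–(c).* Let the loss be $C<\infty$. Take $g=0$, so that $\dot g=0$, and let $\kappa\to\infty$. By (4),
$$
d(f,F\cap H)^2\le C\,d\{f,L(W)\}^2\qquad\text{for all }\theta\text{ and all }f\in F.\tag{6}
$$
At $\theta_0$, the choice $f=V_i$ with $i\in I\cap W$ would violate (6). This proves (a).

If there is a mismatch path, Lemma A.2 gives parameters $\theta_n\to\theta_0$ with $\dim(F\cap H)<|N_x\cap N_y|$. Choose a unit vector $f_n\perp F\cap H$ in the span of the basis vectors of $F$ indexed by $N_x\cap N_y$. This span converges to $L(N_x\cap N_y)\subseteq L(W)$, which contradicts (6). This proves (b).

In the models of $\mathcal G^\circ$ we have $F=L(N_x)$, and so $F\cap H\subseteq L(N_x\cap W)$. By (6) and Lemma A.1, $L(N_x)$ and $L(W)$ commute in all these models. Thus $N_x\setminus W=I$ and $W\setminus N_x$ are partially uncorrelated given $N_x\cap W$ in all of them. Completeness gives (c).

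*Conditions (a)–(c) imply loss one.* Since $N_y\subseteq W$, condition (a) gives $N_x\cap W=N_x\cap N_y$. Fix $\theta$. The vectors $z\in F$ orthogonal to $L(N_x\cap W)$ form a space of dimension at least $|I|$. We claim that each of them is orthogonal to $L(W)$.

Write $z=\sum_{v\in P_x}a_vV_v+\sum_{s\in S_x}a_s\eta_s$ and $c_v=\langle z,V_v\rangle$. Obtain a model of $\mathcal G^\circ$ by setting the parameters of the deleted edges to zero, and mark its variables with $\circ$. Define
$$
z^\circ=\sum_{v\in P_x}a_vV_v^\circ+\sum_{s\in S_x}\frac{c_s}{\omega_{ss}}V_s^\circ,\qquad c^\circ_v=\langle z^\circ,V_v^\circ\rangle .
$$
No node of $S_x$ is an ancestor of $P_x$. Therefore $c_s^\circ=c_s$ for $s\in S_x$, and $\langle z^\circ,\epsilon_v^\circ\rangle=\langle z,\epsilon_v\rangle$ for $v\notin S_x$. For $v\notin S_x$, both $c$ and $c^\circ$ then satisfy the recursion $c_v=\sum_k\alpha_{vk}c_k+\langle z,\epsilon_v\rangle$. Hence $c^\circ=c$.

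So $z^\circ$ is a combination of the variables in $N_x$ that is orthogonal to those in $N_x\cap W$. By (c), it is orthogonal to all variables in $W$. Thus $c$ vanishes on $W$, as claimed.

Together with Lemma A.2, counting dimensions gives $F=(F\cap H)\oplus\{F\cap L(W)^\perp\}$. Let $z$ be the second component of $f$. Taking $\dot\theta=0$ and $\delta=z$ in (3) yields $\mathrm{prec}^*\le\|z\|^2/\sigma^2=\mathrm{prec}(Z^o,W)$. ∎

### C.2 Proof of Theorem 4.7

Assumptions 1 and 2 hold throughout this subsection. For $s\in S_x\cup S_y$, the error $\epsilon_s$ is uncorrelated with all other covariate errors, and $\eta_s=\epsilon_s/\omega_{ss}$. We use $\epsilon_s$ in place of $\eta_s$ in the bases of $F$ and $H$. This changes $\dot f$ and $\dot g$ only by elements of $F$ and $H$, so (3) and (4) are unaffected.

Let $\gamma_j$ be the coordinate of $g$ on $\epsilon_j$. For $j\in S_y$ and $J\subseteq S_y$, put
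$$
t_j=\gamma_j^2\omega_{jj},\qquad t_0=\sigma^2,\qquad t(J)=t_0+\sum_{j\in J}t_j,\qquad R_j=L\{\mathrm{pa}(j)\},\qquad R_0=F.
$$
The numbers $t_j$ can be chosen freely, independently of $\theta$ and $f$. By continuity we may restrict attention to models in which they are all positive.

A direction $\dot\theta$ changes each $\epsilon_j$, $j\in S_x\cup S_y$, by a vector $\dot\epsilon_j\in R_j$, and these vectors can be chosen freely. The coefficients into $j$ enter a separate factor of the likelihood. Hence $Q(\dot\theta)\ge\sum_j\|\dot\epsilon_j\|^2/\omega_{jj}$, with equality if no other parameter moves. Substituting $y_j=\gamma_j\dot\epsilon_j$ and $y_0=\delta$ in (4) gives
$$
\mathrm{prec}^\infty=\min\Big\{\sum_{j\in S_y\cup\{0\}}\frac{\|y_j\|^2}{t_j}\;:\;y_j\in R_j,\ f-\sum_jy_j\in H\Big\}.\tag{7}
$$

Call $K\subseteq S_y$ *closed* if $W_K\cap\mathrm{de}(K)=\emptyset$. Equivalently, $\mathrm{de}(K)$ avoids $P_y$ and $S_y\setminus K$. The empty set is closed, and so are unions and intersections of closed sets. For any $J\subseteq S_y$, define
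$$
H_J=H+\sum_{j\in S_y\setminus J}R_j=L(W_J)+\mathrm{span}\{\epsilon_j:j\in J\},\qquad E_J=F\cap L(B_J)\cap L(W_J)^\perp .
$$
Since $R_j\perp\epsilon_j$, the space $E_J$ consists of the vectors in $F\cap H^\perp$ that lie in $R_j$ for $j\in J$ and are orthogonal to $R_j$ for $j\in S_y\setminus J$. In particular, the spaces $E_J$ and $F\cap H$ are mutually orthogonal.

Let $\mathcal J=\{J_i:i\in I\}$ and
$$
I_J=\{i\in I:J_i=J\}=(N_x\cap B_J)\setminus W_J .
$$
The proof passes through the following property.

**(D)** Every $J\in\mathcal J$ is closed. For every $\theta$ we have $F=(F\cap H)\oplus\bigoplus_{J\in\mathcal J}E_J$ and $\dim E_J=|I_J|$.

*Proof of Theorem 4.7.* If $\rho(\mathcal G)<\infty$, then (D) holds by Lemma C.2. In particular, $\dim(F\cap H)=|N_x\cap N_y|$ for all $\theta$. So there is no mismatch path by Lemma A.2, and there is no leak by Lemma C.3. Conversely, if neither obstruction is present, then (D) holds by Lemma C.4, and $\rho(\mathcal G)=\ell(\mathcal G)$ by Lemma C.5. ∎

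The first lemma reduces the oracle's choice to one tuple for each closed set. Passing to ancestral sets is a familiar device for conditional instruments (cf. van der Zander et al., 2015).

**Lemma C.1.** *For closed $K$, let $\mathcal Z_K=L(Z_K\cup W_K)\ominus L(W_K)$. Then $\mathcal Z_K\perp H_K$, and in every model*
$$
\max_{(Z,W)\text{ valid}}\mathrm{prec}(Z,W)=\max_{K\text{ closed}}\frac{\|\Pi_{\mathcal Z_K}f\|^2}{t(K)} .
$$
*If the term for $K$ is positive, then $(Z_K,W_K)$ is valid and has this precision.*

*Proof.* We have $Z_K\cup W_K=V\setminus\mathrm{de}(K)$, and these variables are orthogonal to $\epsilon_j$ for $j\in K$. This gives $\mathcal Z_K\perp H_K$. Moreover, $g-\sum_{j\in K}\gamma_j\epsilon_j\in L(W_K)$. So the denominator in (2) is at least $t(K)$ for every $W\subseteq V\setminus\mathrm{de}(K)$, with equality for $W=W_K$.

The set $Z_K\cup W_K\cup\{Y\}$ contains all its ancestors in $\tilde{\mathcal G}$. By Assumption 2, the neighbours of $Y$ in its augmented graph are exactly $W_K$. Hence $Z_K\perp_{\tilde{\mathcal G}}Y\mid W_K$, which proves the last claim.

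Let $(Z,W)$ be valid, let $A$ be the set of ancestors of $Z\cup W\cup\{Y\}$ in $\tilde{\mathcal G}$, and put $K=S_y\setminus A$. Then $W_K\subseteq A$ and $A\cap\mathrm{de}(K)=\emptyset$, so $K$ is closed. In the augmented graph on $A$, the set $W$ separates $Z$ from $Y$, and every node of $W_K$ is adjacent to $Y$. Therefore $Z\cap W_K=\emptyset$, and $W$ separates $Z$ from $\{Y\}\cup(W_K\setminus W)$. It follows that $L(Z\cup W)\ominus L(W)\subseteq\mathcal Z_K$. So the precision of $(Z,W)$ is at most the term for $K$. ∎

**Lemma C.2.** *If $\rho(\mathcal G)<\infty$, then (D) holds, and $F$ commutes with $H_M$ for all $M\subseteq S_y$ and all $\theta$.*

*Proof.* Let $C=\rho(\mathcal G)$ and fix $M\subseteq S_y$. Combine (4), (7) and Lemma C.1, drop the costs of the $y_j$ with $j\in S_y\setminus M$, and let the corresponding $t_j$ tend to infinity. This gives
$$
\min\Big\{\sum_{j\in M\cup\{0\}}\frac{\|y_j\|^2}{t_j}:y_j\in R_j,\ f-\sum_jy_j\in H_M\Big\}\le C\max_{K\subseteq M,\ K\text{ closed}}\frac{d(f,H_K)^2}{t(K)}\tag{8}
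$$
for all $\theta$, all $f\in F$ and all positive $t_j$. Note that $H_K\supseteq H_M$ when $K\subseteq M$. For fixed $\mathcal A$, the spaces $F$, $H_M$ and $R_j$ have error coordinates that do not depend on $\Omega$. Lemma A.1 therefore applies to them and to their sums and intersections.

*Step 1: $F$ commutes with $H_M$.* In (8), set $t_0=1$ and let the other $t_j$ tend to zero, which forces the corresponding $y_j$ to zero. We obtain $d(f,F\cap H_M)^2\le C\,d(f,H_M)^2$, and Lemma A.1 gives the claim.

*Step 2: the decomposition.* Fix $j\in M$ and let $R'=R_j\cap(F+H_M)$. Given $y\in R'$, choose $f\in F$ with $f-y\in H_M$. In (8), the terms with $j\notin K$ vanish, because then $f\in H_K$. Set $t_j=1$ and let the other weights, including $t_0$, tend to zero. Since $R_j\cap H_M=R'\cap H_M$, we obtain
$$
d(y,R'\cap H_M)^2\le C\,d(y,H_M)^2 .
$$
By Lemma A.1, $\Pi_{H_M^\perp}R'\subseteq R_j$.

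Let $D_M=F\cap H_M^\perp$, so that $D_{M\setminus j}=D_M\cap R_j^\perp$. Take $z\in D_M\ominus D_{M\setminus j}$. By Step 1 for $M\setminus j$, we have $z\in H_{M\setminus j}=H_M+R_j$. Hence $z=\Pi_{H_M^\perp}y$ for some $y\in R'$, and so $z\in R_j$. This shows that $D_M$ is invariant under $\Pi_{R_j}$.

Taking $M=S_y$, each $\Pi_{R_k}$ restricts to an orthogonal projection on $F\cap H^\perp$ with kernel $D_{S_y\setminus k}$. Taking $M=S_y\setminus k$, this kernel is invariant under every other $\Pi_{R_j}$. The restrictions therefore commute. Their joint eigenspaces are the $E_J$, so by Step 1
$$
F=(F\cap H)\oplus\bigoplus_{J\subseteq S_y}E_J .
$$

Each summand is an intersection of subspaces that vary continuously with $\theta$, so its dimension is upper semicontinuous. The dimensions have constant sum and the parameter space is connected. Hence each dimension is constant, and evaluating at $\theta_0$ gives $\dim E_J=|I_J|$.

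*Step 3: closedness.* Let $J\in\mathcal J$, and apply (8) with $M=J$ and a non-zero $f\in E_J$. The left side is positive because $f\perp H_J$. If $K\subsetneq J$, then $f\in R_j\subseteq H_K$ for $j\in J\setminus K$, so the term for $K$ vanishes. Thus $J$ itself must be closed. ∎

**Lemma C.3.** *If $\rho(\mathcal G)<\infty$, then there is no leak.*

*Proof.* Let $\mathcal G^*$ be $\mathcal G_V$ without the edges $n\to s$ that have $n\notin N_x$ and $s\in S_x$. In its models $F=L(N_x)$. For $J\in\mathcal J$, put $\bar W_J=W_J\cap N_x\cap B_J$. In these models $E_J\subseteq L(N_x\cap B_J)\ominus L(\bar W_J)$, and by (D) the two spaces have the same dimension. So for $i\in I_J$, the residual $z_i$ of $V_i$ on $\bar W_J$ lies in $E_J$. By completeness,
$$
i\perp_{\mathcal G^*}W_J\setminus\bar W_J\mid\bar W_J\qquad(J\in\mathcal J,\ i\in I_J).\tag{9}
$$

Suppose there is a leak from $i\in I_J$, and take a shortest one. Its colliders lie in $\bar W_J$, and only its last step can traverse a deleted edge from child to parent.

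Assume first that it traverses a deleted edge $n\to s$ from parent to child. Then $n\notin W_J$, and the walk continues along a directed path $n\to s\to\dots\to w$ until it first meets a node $w\in W_J$, where $w=s$ is possible. No node of this path is in $J$, since $J$ is closed. No node from $s$ on is in $P_x$, since $\tilde{\mathcal G}$ is ancestral. There are two cases.

If $w\notin S_x$, let $s'$ be the last node of the path in $S_x$. As $s'\notin W_J\cup J$, we have $s'\in I$ and $J'=J_{s'}\subseteq J$. Hence $w\in W_{J'}$. The directed path from $s'$ to $w$ lies in $\mathcal G^*$ and has no node of $N_x$ after $s'$. This contradicts (9) for $s'$.

If $w\in S_x$, let $n'$ be the last node of the path outside $S_x$. Then $n'\notin N_x$. Give non-zero parameters only to the edges from $n'$ to $w$. Both $F$ and $H_J$ split orthogonally into a part on this subpath and a part off it. On the subpath, $F$ is spanned by the errors other than $\epsilon_{n'}$, and $H_J$ is spanned by $V_w$. But $V_w$ is neither in $F$ nor orthogonal to it. So $F$ and $H_J$ do not commute, contrary to Lemma C.2.

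The leak therefore lies in $\mathcal G^*$, except possibly for its last step. By (9) it cannot lie entirely in $\mathcal G^*$. So it ends with a step from some $s\in S_x$ to a parent $n\notin N_x\cup B_J$.

Add the edge $n\to s$, with coefficient $\alpha\ne0$, to an arbitrary model of $\mathcal G^*$. If $z\in F$ has coordinate $a_s$ on $\epsilon_s$, then its coefficient on $V_n$ is $-\alpha a_s$. For $z\in E_J\subseteq L(B_J)$ this forces $a_s=0$, that is, $z\perp\epsilon_s$. The space $E_J$ has constant dimension and is therefore continuous in $\theta$. Letting $\alpha\to0$ shows that $z_i$ does not involve $\epsilon_s$ in any model of $\mathcal G^*$.

Now enlarge $\mathcal G^*$ by a new parent $n^*$ of $s$ with no other edges. Every model of the enlarged graph gives a model of $\mathcal G^*$ in which $n^*$ is absorbed into $\epsilon_s$. Hence $z_i$ is always uncorrelated with $n^*$, and $i\perp n^*\mid\bar W_J$ by completeness. However, the leak with its last node replaced by $n^*$ is open given $\bar W_J$. This is a contradiction. ∎

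**Lemma C.4.** *If there is no mismatch path and no leak, then (D) holds.*

*Proof.* Fix $J\in\mathcal J$ and write $W=W_J$ and $B=B_J$. If $J$ were not closed, there would be a directed path $i\to j\to\dots\to w$ with $i\in I_J$ and $j\in J$ whose only node in $W$ is $w$, possibly with $w=j$. As $w\in\mathrm{de}(j)$, we have $w\notin B$, so this path would be a leak. Thus $J$ is closed.

By Lemma A.2 and orthogonality, it now suffices to show that $\dim E_J\ge|I_J|$ for every $\theta$, since these lower bounds add up to $\dim F$.

Call a node *reached* if an admissible walk from $I_J$ ends there. Call it *active* if such a walk has length zero, or ends outside $W$ with a step from a child, or ends in $W$ with an arrowhead. A walk that makes a node active can be extended to any sibling of that node. It can also be extended to any parent, unless that step is prohibited by Definition 4.5. An admissible walk ending outside $W$ can be extended to any child. As there is no leak, the reached nodes of $W$ lie in $N_x\cap B$.

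Let $T$ consist of the active nodes of $N_x$ and the reached nodes of $W$. Consider
$$
z=\sum_{v\in T\cap P_x}a_vV_v+\sum_{s\in T\cap S_x}a_s\epsilon_s\in F,
$$
and put $a_v=0$ for $v\notin T$. Write $z=\sum_v\beta_vV_v=\sum_vb_v\epsilon_v$ and $c_v=\langle z,V_v\rangle$. Impose one linear condition for each $v\in T\setminus I_J$:
$$
\beta_v=0\ \text{ if }v\notin W,\qquad c_v=0\ \text{ if }v\in W\text{ is active},\qquad b_v=0\ \text{ if }v\in W\text{ is not active}.
$$
The solutions form a space of dimension at least $|I_J|$. We show in three steps that they lie in $E_J$.

*If $b_v\ne0$, then $v$ is active.* For $v\in S_x$ we have $b_v=a_v$, and the claim follows from the conditions. For $v\notin S_x$,
$$
b_v=a_v+\sum_{k\in\mathrm{ch}(v)\setminus S_x}\alpha_{kv}b_k .
$$
By induction in reverse topological order, $b_v\ne0$ implies that $v\in T$ or that $v$ has an active child outside $S_x$. In both cases $v$ is active or is a reached node of $W$. If it were not active, we would have imposed $b_v=0$.

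*We have $z\in L(B)$.* Let $v\notin B$. If $v\in T$, then $v\notin W\cup I_J$, and we imposed $\beta_v=0$. If $v\notin T$ and $\beta_v\ne0$, then $v$ has a child $s\in S_x$ with $a_s\ne0$. This child is active, and the step from $s$ to $v$ is allowed. Since there is no leak, $v\in N_x$. Then $v\in T$, a contradiction.

*If $c_v\ne0$, then $v$ is reached and $v\notin W$.* We have
$$
c_v=\sum_k\alpha_{vk}c_k+\sum_k\omega_{vk}b_k .
$$
By induction in topological order, $c_v\ne0$ implies that $v$ has a reached parent outside $W$, has an active sibling, or is itself active. In each case $v$ is reached. If $v\in W$, then $v$ is also active, and we imposed $c_v=0$.

Thus $z\in F\cap L(B)\cap L(W)^\perp=E_J$. ∎

**Lemma C.5.** *Suppose that (D) holds, and let $f_J=\Pi_{E_J}f$. Then*
$$
\mathrm{prec}^*=\sum_{J\in\mathcal J}\frac{\|f_J\|^2}{t(J)}\tag{10}
$$
*and $\rho(\mathcal G)=\ell(\mathcal G)$.*

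*Proof. The formula.* Use the variables $y_j$ from (7) in (3). For any feasible choice, projecting on $E_J$ gives $f_J=\sum_{j\in J\cup\{0\}}\Pi_{E_J}y_j$. By Cauchy–Schwarz,
$$
\sum_j\frac{\|\Pi_{E_J}y_j\|^2}{t_j}\ge\frac{\|f_J\|^2}{t(J)}.
$$
Summing over $J$ proves that $\mathrm{prec}^*$ is at least the right side of (10). For the converse, take
$$
y_0=t_0\sum_J\frac{f_J}{t(J)},\qquad y_j=t_j\sum_{J\ni j}\frac{f_J}{t(J)}\in R_j\quad(j\in S_y),
$$
and move no other parameter. All these vectors lie in $F$, so $\delta$ and $\dot f$ do too, and the last term of (3) vanishes. The other terms add up to (10). Since a valid tuple exists, (10) also shows that $\mathcal J\neq\emptyset$.

*Lower bound on $\rho(\mathcal G)$.* Let $i_1,\dots,i_\ell$ be a sequence as in Definition 4.6, with $\ell=\ell(\mathcal G)$. For $s\ge2$, choose $j_s\in J_{i_s}$ outside the earlier sets, and put $j_1=0$. For $\xi>1$, set $t_{j_s}=\xi^s$ and set all other weights to one. Let $f=\sum_sf_s$ with $f_s\in E_{J_{i_s}}$ and $\|f_s\|^2=\xi^s$.

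We have $\xi^s\le t(J_{i_s})\le p+\xi+\dots+\xi^s$. So (10) gives $\mathrm{prec}^*\to\ell$ as $\xi\to\infty$. For closed $K$, the space $\mathcal Z_K$ is orthogonal to $E_J$ unless $J\subseteq K$. Hence
$$
\|\Pi_{\mathcal Z_K}f\|^2\le\sum_{s:\,J_{i_s}\subseteq K}t_{j_s}\le t(K).
$$
By Lemma C.1, every valid tuple has precision at most one. Thus $\rho(\mathcal G)\ge\ell$.

*Upper bound on $\rho(\mathcal G)$.* We adapt the greedy argument of Edmonds (1970) for polymatroids. The complication is that $\mathcal Z_K$ need not contain every $E_J$ with $J\subseteq K$.

Fix a model and let $\mu$ be the largest precision of a valid tuple. Say that $J\in\mathcal J$ is *visible* in a closed set $K$ if $J\subseteq K$ and $B_J\cap\mathrm{de}(K)=\emptyset$. In that case $W_K\subseteq W_J$ and $E_J\subseteq\mathcal Z_K$. Lemma C.1 therefore gives
$$
\sum_{J\text{ visible in }K}\|f_J\|^2\le\mu\,t(K).\tag{11}
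$$
We also use that, for $J,J'\in\mathcal J$,
$$
B_J\cap\mathrm{de}(J')\ne\emptyset\quad\text{implies}\quad J\subsetneq J'.\tag{12}
$$
Indeed, if $B_J$ meets $\mathrm{de}(k)$ with $k\in J'$, then every node of $J$ is a proper descendant of $k$. So $k\notin J$, and $J\subseteq J'$ because $J'$ is closed.

Order $\mathcal J$ by increasing $t(J)$. Call a set a leader if it comes first or is not contained in the union of its predecessors. Let $J^1,\dots,J^m$ be the leaders, so that $m\le\ell$, and put $K_s=J^1\cup\dots\cup J^s$. Block $s$ consists of $J^s$ and the sets that follow it before the next leader. Let $w_s$ be the sum of $\|f_J\|^2$ over block $s$.

Every $J$ in block $r$ is visible in $K_r$. It is contained in $K_r$, and if $B_J$ met $\mathrm{de}(J^q)$ for some $q\le r$, then (12) would give $t(J)<t(J^q)$, contrary to the ordering.

Now let $s\ge r$, and suppose this $J$ is not visible in $K_s$. Let $q$ be the first index after $r$ such that $J$ is not visible in $K_q$. Then $B_J$ meets $\mathrm{de}(J^q)$, so $J\subseteq J^q$ by (12). As $J$ is visible in $K_{q-1}$, it is visible in the closed set $J^q\cap K_{q-1}$.

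Thus every set in the first $s$ blocks is visible in $K_s$ or in one of the sets $J^q\cap K_{q-1}$ with $2\le q\le s$. By (11),
$$
\sum_{r\le s}w_r\le\mu\Big\{t(K_s)+\sum_{q=2}^st(J^q\cap K_{q-1})\Big\}=\mu\sum_{q\le s}t(J^q).
$$
The equality follows from $t(K_q)+t(J^q\cap K_{q-1})=t(K_{q-1})+t(J^q)$. Since $1/t(J^s)$ is non-increasing in $s$, summation by parts and (10) give
$$
\mathrm{prec}^*\le\sum_{s=1}^m\frac{w_s}{t(J^s)}\le\mu\sum_{s=1}^m\frac{t(J^s)}{t(J^s)}\le\mu\,\ell .
$$
∎

### C.3 Proof of Corollary 4.9

(i) We have $\ell(\mathcal G)=1$ if and only if all $J_i$ equal one set $J$. By (12), $J$ is visible in itself. So $(Z_J,W_J)$ has precision at least $\|f_J\|^2/t(J)$, which equals $\mathrm{prec}^*$ by (10). The second claim is immediate from Theorem 4.7.

(ii) A sequence of length $m$ in Definition 4.6 needs $m$ distinct nodes of $I$ and $m-1$ distinct nodes of $S_y$. Hence $2m-1\le p$.

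Conversely, take a hypergraph with non-empty edges $e_1,\dots,e_k$. Introduce covariates $A_0,\dots,A_k$, each a parent of $X$, and a covariate $C_v\leftrightarrow Y$ for each vertex $v$. Add $A_l\to C_v$ whenever $v\in e_l$, together with $X\to Y$ and $X\leftrightarrow Y$. Both assumptions hold and no node is mixed. An admissible walk from $A_l$ can only step to a node of $J_{A_l}$ and stop there, so there is no leak.

Since $J_{A_0}=\emptyset$, Theorem 4.7 shows that $\rho(\mathcal G)-1$ is the maximal length of a sequence of hyperedges each containing a new vertex. This is the Grundy covering number. Taking $k\ge0$ disjoint singletons gives $\rho(\mathcal G)=k+1$ with $2k+1$ covariates, and isolated covariates can be added freely.

(iii) A mismatch path can be found by a backward search from the mixed nodes. For each $i\in I$, a leak can be found by a search whose states are a node and the type of the edge last used. This decides in polynomial time whether $\rho(\mathcal G)=\infty$, and by (i) also whether $\rho(\mathcal G)=1$. Deciding whether the Grundy covering number of a hypergraph is at least a given integer is NP-complete (Brešar et al., 2014, Theorem 4.2). The construction in (ii) therefore proves NP-hardness. ∎

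### C.4 Proof of Proposition 4.10

Let $U$ be the set of covariates of $\mathcal G'$. Extend a Gaussian model of $\mathcal G'$ to $\mathcal G$ by setting the parameters of all other edges to zero. The score of each additional parameter is either a centred function of the covariates outside $U$, or the product of one such covariate with a linear function of the variables of $\mathcal G'$. These scores are orthogonal to all scores of $\mathcal G'$, so $\mathrm{prec}^*$ is the same in both graphs.

In this model, a valid tuple $(Z,W)$ of $\mathcal G$ has the same precision as $(Z\cap U,W\cap U)$. A walk in $\tilde{\mathcal G}'$ that is open given $W\cap U$ is open in $\tilde{\mathcal G}$ given $W$. So the restricted tuple is valid in $\mathcal G'$ whenever its precision is positive. Hence every constant that satisfies Definition 3.2 for $\mathcal G$ also satisfies it for $\mathcal G'$. ∎
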